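# A Randomized Proximal Method That Uses Linearity Cells to Minimize a Maximum of $M$ Affine Functions in $\tilde O(\varepsilon^{-4/3}\log M)$ Oracle Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the unconstrained minimization of a maximum of $M$ affine functions with gradients of norm at most $L$, starting within distance $D$ of a minimizer. Let $K=LD/\varepsilon$. In high dimension the usual black box needs order $K^2$ calls to reach accuracy $\varepsilon$, even when $M\le K^2$. We show that this bound can be beaten if the oracle also performs sensitivity analysis, that is, if it returns the cell on which the active piece remains active. Given $L$, $D$ and $M$, a randomized proximal method attains expected accuracy $\varepsilon$ with at most $K^{2/3}$ cells and $O(K^{4/3}\log(MK)\log^2K)$ ordinary calls, in every dimension. The reason is that the upper model provided by one suitably sampled cell approximates the proximal map at most points of a Gaussian distribution. Order $K^2$ calls remain necessary if the method is deterministic, if sensitivity is only available along one line per call, or if $M$ is unrestricted. For $M$ polynomial in $K$ we prove a lower bound of order $K$, so the optimal exponent lies between $1$ and $4/3$. All bounds count oracle calls only.

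**Keywords:** *Nonsmooth optimization, bundle methods, upper models, sensitivity analysis, oracle complexity*

## 1 Introduction

This paper is about the number of oracle calls needed to solve

$$f^*=\min\{\,f(x):x\in\mathbb R^n\,\},\qquad f=\max_j\ell_j, \tag{1}$$

where the $\ell_j$ are at most $M$ unknown affine functions whose gradients have Euclidean norm at most $L$. We are given a point $x_0$ within distance $D$ of a minimizer $x^*$, and we seek $y$ with $f(y)-f^*\le\varepsilon$. Throughout, $K=LD/\varepsilon$. The standard example is a Lagrangian dual, where evaluating $f$ means solving a subproblem and each $\ell_j$ corresponds to one of its solutions.

If the oracle returns only a value and a subgradient, the dimension-free complexity of (1) is of order $K^2$ [16], and the hard functions have only $O(K^2)$ pieces. This order is attained by the subgradient method, by level methods [12] and by suitable proximal bundle methods [5, 13]; the classical estimate for the latter is cubic in $1/\varepsilon$ [10]. Faster rates are known in low dimension, where $O(n\log K)$ calls suffice [16], and under further structure such as piecewise smoothness with growth [14]. They are also known when *all* the pieces can be evaluated and combined through matrix–vector products [17, 9], which a subproblem solver does not allow.

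A subproblem solver does, however, often know more than the black box reports. Sensitivity analysis gives a region of multipliers over which the solution just found stays optimal. These *critical regions*, or *cells*, are classical in parametric programming [7], and they have been used in finitely convergent decomposition methods [8]. Since $f$ is known exactly on a cell, each cell provides an *upper model* of $f$.

Astorino, Frangioni, Fuduli and Gorgone [2] used upper models to select the stability center of a bundle method; see also [18]. In [2, §5.3] they proposed to sharpen these models by sensitivity analysis along the search direction. They also noted that their upper model cannot drive the choice of the next iterate, and they identified the sublinear convergence of null steps as the main obstacle to better efficiency estimates. This raises the question of whether upper models obtained from sensitivity analysis can improve the worst-case rate at all.

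We show that they can, and that the resulting rate is beyond the reach of every black-box method.

- For each integer $1\le Q\le K^{2/3}$, a randomized method that knows $L$, $D$ and $M$ attains expected accuracy $\varepsilon$ with $Q$ cells and
$$O\big((K^2/Q)\,\ln(MK)\,\ln^2K\big)$$
ordinary calls (Theorem 9). The largest $Q$ gives the exponent $4/3$. This is a polynomial gain over $K^2$ whenever $\ln M\le K^{c}$ for a fixed $c<2/3$.
- If the stability center is perturbed by Gaussian noise, then the proximal subproblem, normally handled by null steps, can be solved with a number of *ordinary* calls that is polylogarithmic in the accuracy and in $M$, and independent of $n$. The number is proportional to the ratio of the proximal parameter to the noise level (Theorem 6).
- Order $K^2$ calls remain necessary for deterministic methods (Proposition 2), for sensitivity analysis along one line per call, and for unrestricted $M$. Order $K$ calls are necessary already for $M\le2K^2$ (Theorem 10).

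To our knowledge, this is the first dimension-free improvement on the black-box rate obtained from sensitivity information. We do not close the gap between the exponents $1$ and $4/3$.

Several of our tools are known. The outer iteration is Lan's accelerated stochastic approximation [11], applied to a randomized smoothing as in [6], with a classical control variate. The inner iteration is the center of gravity method [16] with a Gaussian weight; such weights were used in [4] for another purpose. The mean trace of the Jacobian of a projection is a familiar measure of effective dimension [1]. What is new is the approximation property of a single cell, the analysis of the inner iteration at a random center, and the resulting complexity bounds.

Section 2 defines the oracle and shows that no deterministic use of it can succeed. Section 3 introduces a smoothed merit function and proves the two lemmas on which the method rests. Section 4 states the algorithm and analyzes its inner iteration (§4.1). Section 5 proves the efficiency estimate and the remaining lower bounds (§5.1), and Section 6 concludes.

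## 2 Motivation

We first specify the available information.

**Definition 1** *An $M$-cell oracle for $f$ consists of at most $M$ pairs $(\ell_j,C_j)$ and a Borel map $x\mapsto j(x)$ on $\mathbb R^n$ such that:*

- *$\ell_j\le f$ is affine, and its gradient $a_j$ satisfies $\|a_j\|\le L$;*
- *$C_j$ is a nonempty closed convex set on which $f=\ell_j$;*
- *$x\in C_{j(x)}$ for every $x$.*

*An ordinary call at $x$ returns the function $\ell_{j(x)}$. A cell call also returns the set $C_{j(x)}$. The cells are exact if $C_j=\{y:f(y)=\ell_j(y)\}$ for all $j$.*

An ordinary call is the usual black box. Every $f$ in (1) has an $M$-cell oracle with exact cells, but our upper bound does not need exactness. For instance, let $f$ be the value of a bounded standard-form linear program with $m$ rows and $q$ columns, whose costs are affine in $x$. Then $C_j$ may be the set on which the reduced costs of the optimal basis have the right sign, and $\ln M\le m\ln q$.

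For a proximal parameter $t>0$, the stabilized objective and the Moreau–Yosida regularization are

$$F_x(y)=f(y)+\tfrac1{2t}\|y-x\|^2,\qquad \phi_t(x)=\min_yF_x(y).$$

Let $p(x)$ be the minimizer. The function $\phi_t$ is convex, it satisfies $f-tL^2/2\le\phi_t\le f$, and it has the $(1/t)$-Lipschitz gradient

$$z(x)=(x-p(x))/t\ \in\ \partial f(p(x))\ \subseteq\ \mathrm{conv}\{a_j\}. \tag{2}$$

The linearization error of this subgradient at $y$ is the convex function

$$\alpha_x(y)=f(y)-f(p(x))-\langle z(x),y-p(x)\rangle\ \ge0 .$$

We measure the quality of $y$ as a proximal point by $E_x(y)=\sqrt{2t(F_x(y)-\phi_t(x))}$. Expanding the square in $F_x$, and using $\phi_t\ge f-tL^2/2$, gives

$$E_x(y)^2=2t\,\alpha_x(y)+\|y-p(x)\|^2,\qquad E_x(x)\le tL. \tag{3}$$

A cell call provides the upper model that equals $\ell_j$ on $C_j$ and $+\infty$ elsewhere. It is tempting to treat the boundary of $C_j$ as the place where descent stops. But a cell shows where the kinks are without showing how strong they are, and this defeats every deterministic method.

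The following notation serves for all our lower bounds, in which $L=D=1$ and the starting point is the origin. For $S\subset\{1,\dots,n\}$ with $|S|=s$, let

$$h=\frac1{\sqrt s},\qquad \pi_j(x)=x_j-h\,\mathbf 1_S(j),\qquad \pi=\max_j\pi_j,\qquad m(x)=\frac1n\sum_jx_j . \tag{4}$$

Note that $\|h\mathbf 1_S\|=1$. All the pieces that we construct have gradients $q-\mathbf 1/n$ with $q$ in the unit simplex, and hence of norm at most $1$.

**Proposition 2** *Let $K\ge40$. A deterministic method that attains accuracy $1/K$ on all instances with $L=D=1$, $M\le K^4$ and exact cells needs at least $\lfloor K^2/17\rfloor$ calls in the worst case, even if all of them are cell calls.*

**Proof.** Let $s=\lfloor K^2/17\rfloor$ and $n=2s$, and consider

$$f_S(x)=\tfrac34\pi(x)+\tfrac14\max_ix_i-m(x),$$

which has at most $n^2\le K^4$ pieces. Bounding maxima by averages,

$$f_S(x)\ge\frac1n\sum_{j\notin S}\pi_j(x)+\frac1{2n}\sum_{j\in S}\pi_j(x)+\frac1{2n}\sum_{i\in S}x_i-m(x)=-\frac h4,$$

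with equality at $h\mathbf 1_S$. For $j\notin S$, the exact cell of the piece $x_j-m(x)$ is $\{y:y_j=\max_iy_i\}$. This is also its cell for the function $f_0(x)=\max_ix_i-m(x)$.

Run the method on $f_0$, and suppose that it makes fewer than $s$ calls. Choose $S$ avoiding the indices returned, and also the index of a largest coordinate of the output. The same answers are then valid for $f_S$, and at the output $f_S=f_0\ge0$. The error is at least $h/4>1/K$. ■

We therefore randomize. There are only $M$ cells, so the cell produced by a random experiment is typically produced with probability of order at least $1/M$. Under a Gaussian distribution, a set of this probability lies within $O(\sqrt{\ln M})$ standard deviations of most points, whatever the dimension. The next section turns this observation into an estimate.

## 3 The merit function

Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$. We use the following standard facts; see [3] for the first two.

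- **(G1)** If $v_1,\dots,v_M$ have norm at most $c$, then $\mathbb E\exp(\max_j\langle v_j,\xi\rangle)\le Me^{c^2/2}$ and $\mathbb E\max_j\langle v_j,\xi\rangle\le c\sqrt{2\ln M}$.
- **(G2)** If $R:\mathbb R^n\to\mathbb R$ is $1$-Lipschitz, then $\mathrm{Var}\,R(\xi)\le1$ and $\Pr[\mathbb ER(\xi)-R(\xi)\ge u]\le e^{-u^2/2}$ for $u\ge0$.
- **(G3)** If $e:\mathbb R^n\to\mathbb R^n$ is Lipschitz, then integration by parts gives $\mathbb E\langle e(\xi),\xi\rangle=\mathbb E\,\mathrm{div}\,e(\xi)$.

Also, a Lipschitz gradient of a strongly convex function is a bi-Lipschitz bijection of $\mathbb R^n$. The change of variables formula applies to it, with its almost everywhere defined Jacobian.

For $\sigma>0$, our merit function is

$$\Phi(\bar x)=\mathbb E\,\phi_t(\bar x+\sigma\xi).$$

It is convex, and its gradient $\nabla\Phi(\bar x)=\mathbb E\,z(\bar x+\sigma\xi)$ is $(1/t)$-Lipschitz. From $\phi_t\le f$ and (G1),

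$$\Phi(x^*)\le f^*+\sigma L\sqrt{2\ln M}. \tag{5}$$

Each upper model has its own regularization $\phi^j(x)=\min\{F_x(y):y\in C_j\}\ge\phi_t(x)$. The minimizer $p^j(x)$ is the projection of $x-ta_j$ on $C_j$, and

$$z^j(x)=\nabla\phi^j(x)=(x-p^j(x))/t .$$

After one cell call, $z^j$ is known *everywhere*. The next lemma shows that the cell containing one random proximal point makes $z^j$ a good approximation of $z$ at an independent random point.

**Lemma 3** *Let $x,x'$ be independent with law $N(\bar x,\sigma^2I)$, let $y$ be a Borel function of $x$, and let $J=j(y)$. Then*

$$t^2\,\mathbb E\|z^J(x')-z(x')\|^2\ \le\ 2\,\mathbb E\,E_x(y)^2+(4\ln M+5)\,\sigma^2 .$$

**Proof.** For $u\in\mathbb R^n$ define

$$R_j(u)=\sqrt{2t(\phi^j(u)-\phi_t(u))}=\min_{w\in C_j}E_u(w)=E_u(p^j(u)).$$

By (3),

$$t\|z^j(u)-z(u)\|=\|p^j(u)-p(u)\|\le R_j(u). \tag{6}$$

For $c>0$, the gradient of $(R_j^2+c)^{1/2}$ is $t(z^j-z)(R_j^2+c)^{-1/2}$, whose norm is at most $1$ by (6). Letting $c\to0$ shows that $R_j$ is $1$-Lipschitz.

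Let $\mu_j=\mathbb ER_j(x)$ and $G=\max_j(\mu_j-R_j(x))_+$. By (G2) and a union bound,

$$\mathbb EG^2\le\int_0^\infty\min\{1,Me^{-u/(2\sigma^2)}\}\,du=2\sigma^2(\ln M+1).$$

Since $y\in C_J$, we have $\mu_J\le R_J(x)+G\le E_x(y)+G$. Since $x'$ is independent of $J$, the variance bound in (G2) gives

$$\mathbb ER_J(x')^2\le\mathbb E\mu_J^2+\sigma^2\le2\,\mathbb EE_x(y)^2+4\sigma^2(\ln M+1)+\sigma^2 .$$

Now apply (6) at $u=x'$. ■

Put $k=tL/\sigma$ and ignore logarithms. Lemma 3 approximates $z$ within $L/k$, provided that $E_x(y)$ is of order $\sigma$. The usual analysis of null steps needs order $k^2$ calls to find such a $y$, and plain averaging of $k^2$ samples has error $L/k$ anyway. To gain anything we must find $y$ with about $k$ calls.

This is possible because, near a random center, the proximal map contracts only about $k$ directions. Let $H=t\nabla^2\phi_t$. This matrix exists almost everywhere and is symmetric, with eigenvalues in $[0,1]$. For $r>0$ define

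$$d_r(x)=\mathbb E_\eta\,\mathrm{tr}\,H(x+r\eta),\qquad\eta\sim N(0,I).$$

From now on $\Lambda>0$ is a parameter, and we assume and define

$$\Lambda\ge\ln M,\qquad tL\ge\sigma\sqrt\Lambda,\qquad d=8tL\sqrt\Lambda/\sigma\ \ [\,\ge8\Lambda\,]. \tag{7}$$

**Lemma 4** *Under (7), if $x\sim N(\bar x,\sigma^2I)$, then $\Pr[\,d_r(x)>d\,]\le e^{-\Lambda}$ for each $r>0$.*

**Proof.** The point $x+r\eta$ has the law of $\bar x+\tau\xi$, where $\tau=\sqrt{\sigma^2+r^2}\ge\sigma$. Let

$$\theta=\frac{\sigma\sqrt\Lambda}{tL}\le1,\qquad q(\xi)=\frac{\theta t}{\tau}\,z(\bar x+\tau\xi),\qquad W=\langle\xi,q(\xi)\rangle+\tfrac12\|q(\xi)\|^2 .$$

The Jacobian of $q$ is $\theta H$, with $H$ evaluated at $\bar x+\tau\xi$. The substitution $\xi\mapsto\xi+q(\xi)$ in the Gaussian integral gives

$$\mathbb E\big[\det(I+\theta H)\,e^{-W}\big]=1 .$$

Since $\ln(1+u)\ge u/2$ on $[0,1]$, the determinant is at least $\exp(\theta\,\mathrm{tr}H/2)$.

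By (2), $q(\xi)$ lies in the convex hull of at most $M$ fixed vectors of norm at most $\sqrt\Lambda$. Hence (G1) gives $\mathbb Ee^W\le Me^{\Lambda}\le e^{2\Lambda}$. By Cauchy–Schwarz,

$$\mathbb E\,e^{\theta\,\mathrm{tr}H/4}\le\big(\mathbb E\,e^{\theta\,\mathrm{tr}H/2-W}\big)^{1/2}\big(\mathbb E\,e^W\big)^{1/2}\le e^\Lambda .$$

Jensen's inequality then yields $\mathbb E\exp(\theta d_r(x)/4)\le e^\Lambda$. Since $\theta d/4=2\Lambda$, Markov's inequality completes the proof. ■

## 4 The algorithm

The algorithm uses a procedure $\mathrm{Prox}(x)$, described in §4.1, that approximates $p(x)$ by ordinary calls. Let $\Pi$ denote the projection on the ball of center $x_0$ and radius $D$.

> **0.** Set $w_0=v_0=x_0$ and $i=1$.
>
> **1.** Set $\lambda_i=2/(i+1)$ and $\bar x_i=(1-\lambda_i)w_{i-1}+\lambda_iv_{i-1}$. Draw $x,x'$ independently from $N(\bar x_i,\sigma^2I)$.
>
> **2.** Compute $y=\mathrm{Prox}(x)$. Make a cell call at $y$, obtaining $(\ell_J,C_J)$.
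>
> **3.** Compute $y'=\mathrm{Prox}(x')$ and
> $$\hat z_i=\frac{x'-y'}t-z^J(x')+\mathbb E_\xi\,z^J(\bar x_i+\sigma\xi). \tag{8}$$
>
> **4.** Set $v_i=\Pi\big(v_{i-1}-(it/4)\,\hat z_i\big)$ and $w_i=(1-\lambda_i)w_{i-1}+\lambda_iv_i$. If $i<Q$, increase $i$ and go to 1.
>
> **5.** Draw $x$ from $N(w_Q,\sigma^2I)$ and return $\mathrm{Prox}(x)$.

We add some remarks.

- The upper model drives the choice of the next iterate. The last term of (8) is the gradient of its merit function, and the first two terms correct the bias of that gradient.
- There is no descent test, and the center moves by fractional steps.
- The expectation in (8) and the barycenters in §4.1 are integrals of known functions, so they cost no oracle calls. We treat them as computed exactly.

### 4.1 Finding the proximal point

Fix an integer $b\ge1$, the number of bits of accuracy. Assume (7) and $\Lambda\ge3b$, and let $N=\lceil5(b+68)d\rceil$. The procedure $\mathrm{Prox}(x)$ evaluates $f(x)$, sets $\hat y=x$, and performs the following stage for $l=1,\dots,b$.

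> **a.** Set $\Delta=2^{-l}tL$, $r=\Delta/(4\sqrt d)$ and $P_0=\mathbb R^n$. Let $\gamma$ be the Gaussian measure with mean $\hat y$ and covariance $r^2I$.
>
> **b.** For $k=1,\dots,N$, let $y_k$ be the barycenter of $\gamma$ restricted to $P_{k-1}$. Obtain $f(y_k)$ and $g_k\in\partial f(y_k)$ by an ordinary call, and set
> $$P_k=P_{k-1}\cap\{\,w:\langle tg_k+y_k-x,\;w-y_k\rangle\le0\,\}.$$
>
> **c.** Replace $\hat y$ by a point of least $F_x$-value among $\hat y,y_1,\dots,y_N$.

It then returns $\hat y$. If $tg_k+y_k-x=0$ at some step, then $y_k=p(x)$ and the procedure returns this point at once.

Every halfspace containing the barycenter of a log-concave probability density has probability at least $1/e$ [15]. Each cut therefore removes at least this fraction of the remaining mass, and

$$\gamma(P_N)\le(1-1/e)^N\le e^{-0.45N}. \tag{9}$$

The usual argument would now exhibit a small ball that survives all the cuts, which introduces the dimension $n$. We instead exhibit a random point that survives with probability at least $1/2$, and whose law has relative entropy $O(bd)$ with respect to $\gamma$.

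**Lemma 5** *Fix $x$. If a stage starts with $E_x(\hat y)\le2\Delta$, and $d_r(x)\le d$ for its radius $r$, then it ends with $E_x(\hat y)\le\Delta$.*

**Proof.** Write $p=p(x)$, $z=z(x)$ and $\alpha=\alpha_x$, and let $\hat y$ be the point at the start of the stage. Suppose that $E_x(y_k)>\Delta$ for all $k\le N$.

*The random point.* Let $\eta\sim N(0,I)$ and $\rho=\min\{1,r/\sigma\}$, and define

$$e=t\,\big(z(x+r\eta)-z\big),\qquad p'=p(x+r\eta)=p+r\eta-e,$$

$$w=(1-\rho)p'+\rho(p+r\eta)=p+r\eta-(1-\rho)e .$$

Since $z(x+r\eta)\in\partial f(p')$, we have $t\alpha(p')\le\langle e,p'-p\rangle$, that is,

$$t\alpha(p')+\|e\|^2\le r\langle e,\eta\rangle . \tag{10}$$

By (G3), the right-hand side has mean $r^2d_r(x)\le r^2d$. Moreover, $\alpha(p+r\eta)\le r\max_j\langle a_j,\eta\rangle-r\langle z,\eta\rangle$, so (G1) gives

$$\rho\,t\,\mathbb E\alpha(p+r\eta)\le(r/\sigma)\,trL\sqrt{2\Lambda}\le r^2d .$$

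By convexity of $\alpha$, the nonnegative variable $Y=t\alpha(w)+(1-\rho)\|e\|^2$ therefore satisfies $\mathbb EY\le2r^2d$.

*It survives the cuts.* The vectors $u_k=y_k-p$ do not depend on $\eta$. Consider the event

$$Y\le7r^2d\qquad\text{and}\qquad\langle u_k,\eta\rangle\le\sqrt d\,\|u_k\|\quad\text{for all }k\le N. \tag{11}$$

As $d\ge24b\ge24$, we have $N\le15d^2$ and $Ne^{-d/2}<1/10$. Thus (11) has probability at least $1-2/7-1/10>1/2$. On this event,

$$\langle u_k,w-p\rangle\le\|u_k\|\big(r\sqrt d+(1-\rho)\|e\|\big)\le\tfrac12\|u_k\|^2+r^2d+(1-\rho)\|e\|^2 .$$

Using the subgradient inequality, the identity $y_k-x=u_k-tz$, and (3), we obtain

$$\begin{aligned}\langle tg_k+y_k-x,\,w-y_k\rangle&\le t\alpha(w)-t\alpha(y_k)+\langle u_k,w-p\rangle-\|u_k\|^2\\&\le Y+r^2d-\tfrac12E_x(y_k)^2\\&\le8r^2d-\tfrac12\Delta^2=0 .\end{aligned}$$

Hence the law $\nu$ of $w$ satisfies $\nu(P_N)\ge1/2$.

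*Its relative entropy is small.* Let $c=(p-\hat y)/r$ and $q=(1-\rho)e/r$, so that

$$\Psi(\eta):=(w-\hat y)/r=\eta-q+c .$$

The map $\Psi$ is the Lipschitz gradient of a $\rho$-strongly convex function, with Jacobian $I-(1-\rho)H(x+r\eta)$. Changing variables,

$$\mathrm{KL}(\nu\,\|\,\gamma)=\mathbb E\Big[-\ln\det\nabla\Psi(\eta)+\tfrac12\|\Psi(\eta)\|^2-\tfrac12\|\eta\|^2\Big].$$

Since $1-(1-\rho)u\ge\rho^u$ for $u\in[0,1]$, the first term has mean at most $d\ln(1/\rho)$. Also $\sigma/r=32\cdot2^l\sqrt{\Lambda/d}<12\cdot2^b$, so $\ln(1/\rho)\le b+3$.

For the other two terms, (10) implies $\|q\|^2\le\langle q,\eta\rangle$. Therefore

$$\tfrac12\|\Psi(\eta)\|^2-\tfrac12\|\eta\|^2\le\langle\eta,c-q\rangle+\|c\|^2+\|q\|^2\le\langle\eta,c\rangle+\|c\|^2 .$$

By (3), $\|c\|^2\le4\Delta^2/r^2=64d$. Altogether,

$$\mathrm{KL}(\nu\,\|\,\gamma)\le(b+67)d. \tag{12}$$

*The contradiction.* Relative entropy does not increase when we record only whether a point lies in $P_N$. With (9), this gives

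$$\mathrm{KL}(\nu\,\|\,\gamma)\ge\nu(P_N)\ln\frac1{\gamma(P_N)}-\ln2\ge0.225N-\ln2>(b+67)d,$$

contrary to (12). ■

**Theorem 6** *Assume (7) and $\Lambda\ge3b$. The procedure $\mathrm{Prox}$ makes at most $1+bN=O(b^2\sqrt\Lambda\,tL/\sigma)$ ordinary calls. For every $\bar x$, if $x$ is drawn from $N(\bar x,\sigma^2I)$ and $y=\mathrm{Prox}(x)$, then*

$$\mathbb E\,E_x(y)^2\le2\cdot4^{-b}t^2L^2,\qquad\text{that is,}\qquad\mathbb E\,[F_x(y)-\phi_t(x)]\le4^{-b}tL^2 .$$

**Proof.** The radii of the $b$ stages are deterministic. By Lemma 4, $d_r(x)\le d$ holds for all of them, except with probability at most $be^{-3b}\le4^{-b}$. When it holds, (3) and Lemma 5 give $E_x(y)\le2^{-b}tL$ by induction. In every case $E_x(y)\le E_x(x)\le tL$. ■

## 5 The convergence proof

We keep the assumptions of Theorem 6 and write $\omega=2\cdot4^{-b}t^2L^2$. The first step is to bound the error of (8).

**Lemma 7** *Conditionally on the previous iterations, $\chi_i=\nabla\Phi(\bar x_i)-\hat z_i$ satisfies*

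$$\|\mathbb E\chi_i\|\le\frac{\sqrt\omega}t,\qquad\mathbb E\|\chi_i\|^2\le V:=\frac{6\omega+(8\ln M+10)\sigma^2}{t^2}.$$

**Proof.** Let $U=z(x')-z^J(x')$. Since $x'$ is independent of $J$,

$$-\chi_i=\frac{p(x')-y'}t+\big(U-\mathbb E[U\mid J]\big).$$

By (3) and Theorem 6, the first term has mean square at most $\omega/t^2$. The second has mean zero. By Lemma 3 and Theorem 6, its mean square is at most $(2\omega+(4\ln M+5)\sigma^2)/t^2$. Both claims follow. ■

The next estimate is that of [11], with a bias term added. We include the proof for completeness.

**Lemma 8** *The algorithm satisfies*

$$\mathbb E\,\Phi(w_Q)-\Phi(x^*)\le\frac{4D^2}{tQ^2}+\frac{tQV}4+\frac{2D\sqrt\omega}t .$$

**Proof.** Let $\beta_i=it/4$ and $B_i=i(i+1)t/8$. Then $B_i=B_{i-1}+\beta_i$, $\lambda_i=\beta_i/B_i$ and $B_i\lambda_i^2/(2t)\le1/4$. Since $w_i-\bar x_i=\lambda_i(v_i-v_{i-1})$, smoothness and convexity of $\Phi$ give

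$$B_i\Phi(w_i)\le B_{i-1}\Phi(w_{i-1})+\beta_i\Phi(x^*)+\beta_i\langle\nabla\Phi(\bar x_i),v_i-x^*\rangle+\tfrac14\|v_i-v_{i-1}\|^2 .$$

Write $\nabla\Phi(\bar x_i)=\hat z_i+\chi_i$. The projection in Step 4 and Young's inequality give, respectively,

$$\beta_i\langle\hat z_i,v_i-x^*\rangle\le\tfrac12\big(\|v_{i-1}-x^*\|^2-\|v_i-x^*\|^2-\|v_i-v_{i-1}\|^2\big),$$

$$\beta_i\langle\chi_i,v_i-x^*\rangle\le\beta_i^2\|\chi_i\|^2+\tfrac14\|v_i-v_{i-1}\|^2+\beta_i\langle\chi_i,v_{i-1}-x^*\rangle .$$

Add the three inequalities, take expectations, and sum over $i$. By Lemma 7 and $\|v_{i-1}-x^*\|\le2D$,

$$B_Q\big(\mathbb E\Phi(w_Q)-\Phi(x^*)\big)\le\frac{D^2}2+V\sum_{i\le Q}\beta_i^2+B_Q\frac{2D\sqrt\omega}t .$$

It remains to note that $B_Q\ge tQ^2/8$ and $\sum_i\beta_i^2/B_Q=t(2Q+1)/12\le tQ/4$. ■

We now choose the parameters:

$$\delta=\frac\varepsilon{14},\quad\kappa=\frac{LD}\delta,\quad b=\lceil2\log_2\kappa\rceil,\quad\Lambda=\max\{\ln M,3b\},\quad\sigma=\frac\delta{L\sqrt\Lambda},\quad t=\frac{D^2}{Q^2\delta}. \tag{13}$$

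**Theorem 9** *Let $f$ have an $M$-cell oracle with $\|a_j\|\le L$, and a minimizer within distance $D$ of $x_0$. Let $K=LD/\varepsilon\ge2$, and let $Q$ be an integer with $1\le Q\le K^{2/3}$. With the parameters (13), the algorithm returns $y$ such that $\mathbb Ef(y)-f^*\le\varepsilon$. It makes $Q$ cell calls and*

$$O\Big(\frac{K^2}Q\,\ln(MK)\,\ln^2K\Big)$$

*ordinary calls, where the constant is absolute. For $Q=\lfloor K^{2/3}\rfloor$ the total is $O(K^{4/3}\ln(MK)\ln^2K)$.*

**Proof.** Let $\mu=tL^2/\delta=(\kappa/Q)^2$. Since $1\le Q\le\kappa^{2/3}$, we have $Q\le\mu\le\kappa^2$. In particular $tL=\mu\delta/L\ge\sigma\sqrt\Lambda$, so (7) holds, with $d=8\mu\Lambda$. There are $2Q+1$ runs of $\mathrm{Prox}$, each making $O(\mu\Lambda b^2)$ calls. This gives the stated count.

From $2^{-b}\le\kappa^{-2}$ and $\Lambda\ge\max\{\ln M,3\}$ we get

$$\omega\le\frac{2\delta^2}{L^2},\qquad\frac{\sqrt\omega}t\le\frac{\sqrt2L}{\kappa^2},\qquad V\le\frac{24\delta^2}{t^2L^2}.$$

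The three terms in Lemma 8 are therefore at most $4\delta$, $6Q\delta/\mu\le6\delta$, and $2\sqrt2\,\delta/\kappa\le\delta$. By (5), $\Phi(x^*)\le f^*+2\delta$. Hence $\mathbb E\Phi(w_Q)\le f^*+13\delta$.

Finally, $f(y)\le F_x(y)$ in Step 5, so Theorem 6 gives

$$\mathbb Ef(y)\le\mathbb E\Phi(w_Q)+4^{-b}tL^2\le f^*+14\delta=f^*+\varepsilon .\qquad■$$

Two comments are in order.

- By Markov's inequality, the best of $\lceil\log_2(1/\beta)\rceil$ independent runs has error at most $2\varepsilon$ with probability at least $1-\beta$.
- The theorem needs no nondegeneracy or growth assumption. The cells may overlap, and they may be arbitrarily thin or have empty interior.

### 5.1 Lower bounds

We now show that the dependence on $M$ cannot be removed, and that sensitivity analysis along one line per call is not enough. A *range call* takes a point $x$ and a direction $u$. It returns $\ell_{j(x)}$ and the interval

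$$\{\lambda\in\mathbb R:f(x+\lambda u)=\ell_{j(x)}(x+\lambda u)\}.$$

This includes the information behind the piecewise-linear upper model of [2, §5.3].

**Theorem 10** *Let $L=D=1$ and $K\ge40$. Consider a randomized method that makes at most $N$ calls and has expected error at most $1/K$ on every instance of the indicated class, in every dimension.*

- *i) Let $s$ be an integer with $1\le s\le K^2/1600$. For cell calls with exact cells and $M\le2^sK^2$, one has $N>K\sqrt s/120$.*
- *ii) For range calls and $M\le K^2$, one has $N>K^2/7000$.*

**Proof.** In case ii) take $s=\lfloor K^2/1600\rfloor$. In both cases let $n=2\lfloor K\sqrt s/10\rfloor$, so that

$$4s\le K\sqrt s/10\le n\le K\sqrt s/5\le K^2 .$$

Let $\rho=1/(4n)$ in case i) and $\rho=0$ in case ii). For a uniformly random set $S$ of size $s$, use (4) to define

$$f_S(x)=\pi(x)+\rho\sum_{i\in S}\big(x_i-\pi(x)\big)_+-m(x).$$

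This is the maximum, over $T\subseteq S$ and $1\le j\le n$, of the affine functions

$$\ell_{T,j}(x)=\rho\sum_{i\in T}x_i+(1-\rho|T|)\,\pi_j(x)-m(x).$$

There are at most $2^sn$ of them, and only $n$ distinct ones if $\rho=0$. Bounding $\pi$ by an average,

$$f_S(x)\ge\rho\sum_{i\in S}x_i+\frac1n\sum_{j\notin S}\pi_j(x)+\Big(\frac1n-\rho\Big)\sum_{j\in S}\pi_j(x)-m(x)=-(1-\rho n)\frac{\sqrt s}n,$$

with equality at $h\mathbf 1_S$. Thus the instance is admissible, and $f_S^*\le-3\sqrt s/(4n)$.

*Simulating the oracle.* We answer each call by *inspecting* some indices, that is, by testing whether they belong to $S$. At $x$, inspect the indices in decreasing order of $x_i$ until one outside $S$ is found. This determines $\pi(x)$, an inspected index $j$ attaining it, and $T=\{i\in S:x_i>\pi(x)\}$. The oracle returns the active piece $\ell_{T,j}$.

In case i), $f_S(y)=\ell_{T,j}(y)$ holds exactly when $\pi_j(y)=\pi(y)$, $y_i\ge\pi(y)$ on $T$, and $y_i\le\pi(y)$ on $S\setminus T$. The exact cell is therefore

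$$\{\,y:\ \pi_j(y)\le y_i\le\pi_j(y)+h\ \ (i\in T),\qquad y_i\le\pi_j(y)\ \ (i\notin T)\,\},$$

which requires no further inspection.

In case ii), the right endpoint of the interval is

$$\inf\Big\{\frac{\pi(x)-x_i+h\mathbf 1_S(i)}{u_i-u_j}\ :\ u_i>u_j\Big\}.$$

To find it, inspect these indices in increasing order of $(\pi(x)-x_i)/(u_i-u_j)$, until one outside $S$ is found or none is left. The left endpoint is found in the same way.

So each call inspects at most three indices outside $S$, and the whole run inspects at most $3N+s$ distinct indices.

*Bounding the output.* Suppose that $N\le n/12$, so that $3N+s\le n/2$. Inspect further indices until the inspected set $A$ has exactly $n/2$ elements. Each newly inspected index lies in $S$ with unconditional probability $s/n$, so $\mathbb E|S\cap A|=s/2$.

Condition on the outcomes and on the random choices of the method. Its output $x$ is then fixed, and $S\setminus A$ is a uniformly random subset of $A^c$ of a given size smaller than $|A^c|$. We have

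$$f_S(x)\ge\frac1n\sum_{j}\big(\pi(x)-x_j\big).$$

The value $\pi(x)$ is at least the average of $x_j$ over $A^c\setminus S$, whose conditional mean is the average over $A^c$. The terms with $j\notin A$ thus have a sum with nonnegative conditional mean. Each term with $j\in A$ is at least $-h\mathbf 1_S(j)$. Hence $\mathbb Ef_S(x)\ge-\sqrt s/(2n)$, and the expected error is at least $\sqrt s/(4n)>1/K$.

This contradiction proves $N>n/12\ge K\sqrt s/120$. In case ii), $s\ge K^2/3200$ gives the stated bound. ■

## 6 Conclusions and Future Research

Upper models obtained from sensitivity analysis lower the dimension-free oracle complexity of polyhedral convex minimization. For $M$ polynomial in $K$, the exponent drops from $2$ to at most $4/3$. The improvement is impossible without randomization, without a bound on $M$, or with only one range per call in place of a cell.

The main open question is the optimal exponent. Theorem 10 gives the lower bound $1$. Our method uses each cell for a single gradient estimate and then discards it, so keeping a bundle of cells is a natural way to attempt a better upper bound.

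Our results concern oracle calls only. We have not analyzed the arithmetic cost, and we report no experiments. A practical method would need to replace the barycenters of §4.1 by a cheaper master problem while retaining Theorem 6. Finally, the analysis uses calls anywhere in $\mathbb R^n$, and its extension to constrained problems remains to be studied.
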